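# The Worst-Case Throughput Cost of Per-Destination Queues in Back-Pressure Random Access Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study queue back-pressure random access (QBRA) in slotted-Aloha networks with fixed multi-hop routes and general interference. Liu and Stolyar proved that QBRA with one queue per flow is stable whenever the loads are strictly inside the saturation throughput region. Classical back-pressure needs only one queue per destination. We show that QBRA cannot be improved in this way, and we determine the order of the loss.**

**If the flows have equal rates and at most $m$ of them share a queue, the fraction of the saturation region that QBRA is guaranteed to stabilize is $\Theta(\log m/m)$. The main part is a family of networks with symmetric interference and Bernoulli arrivals in which the queues are transient at a fraction $O(\log m/m)$ of a feasible load. These networks have long routes and large degrees. With infinitely backlogged sources and a suitable initial state, they also keep the mean throughput below the proportionally fair level by the same factor for a very long time. The matching stability theorem holds in every network. For equal-rate flows, it also shows that multiplying each queue differential by the number of flows in the queue removes the loss.**

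## I. Introduction

A back-pressure algorithm gives priority to links across which the backlog drops sharply. In the MaxWeight algorithm of Tassiulas and Ephremides [16], packets with the same destination can share a queue at no cost in throughput. This matters because a node may relay many flows to few destinations.

MaxWeight generally requires centralized scheduling. Liu and Stolyar [9] (see also [10]) introduced a distributed alternative, *queue back-pressure random access* (QBRA), building on the single-hop algorithms of [7], [15]. It converts queue differentials into Aloha access probabilities by a local formula. They proved that QBRA is stable strictly inside the saturation throughput region. With backlogged sources, they proved that its fluid limits converge to the proportionally fair allocation. Both results assume a separate queue for each flow. We ask whether this assumption can be dropped.

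Our contributions are the following.

(i) We prove (in Section V) that QBRA with shared queues is stable if the loads remain strictly feasible after multiplication by an explicit factor $S(\Gamma)\sim\Gamma/(e\log\Gamma)$. Here $\Gamma$ bounds the ratio of loads within a tree of queues. For equal-rate flows, at most $m$ per queue, one can take $\Gamma=m$. For arbitrary rates the factor $m$ also suffices.

(ii) We construct (in Section VI) networks with equal-rate flows, at most $m$ per destination, in which QBRA is transient although the loads could be multiplied by $cm/\log m$ and remain feasible. Here $c>0$ is an absolute constant. Thus $S(\Gamma)$ is optimal up to a constant. This is our main result.

(iii) We show (in Section VII) that in these networks the utility optimality of QBRA fails by the same factor.

Instability caused by parts of a network starving one another in turn goes back to Lu and Kumar [11] and Rybko and Stolyar [12]. Bramson [3] obtained it for FIFO networks at arbitrarily small load. We follow their method of proving that a cycle repeats at growing scales. The closest examples concern MaxWeight *without* back-pressure [1], [5]. In particular, the idea that many lightly loaded queues can outweigh a heavily loaded one appears in [5]. Instability of queue-based CSMA is studied in [6].

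Those examples do not use queue differentials, which are the standard remedy for multi-hop instability. In ours, back-pressure is stable under MaxWeight, and also under QBRA with per-flow queues. Other ways to avoid per-flow queues are developed in [4], [8], [17].

The stability proof adapts the rate-weighted quadratic Lyapunov function used for single-hop utility-maximizing allocations [2], [13]. To our knowledge, neither bound was previously known for QBRA with shared queues.

## II. Basic Notation and Definitions

Vectors are written in bold, and $\prec$ denotes strict inequality in every component. We put $[z]^+=\max\{z,0\}$. Logarithms are natural. *Specht's ratio* [14] is

$$S(\Gamma)=\frac{(\Gamma-1)\,\Gamma^{1/(\Gamma-1)}}{e\log\Gamma}\quad(\Gamma>1),\qquad S(1)=1 .$$

For example, $S(2)\approx1.06$, $S(10)\approx1.86$ and $S(100)\approx8.3$.

## III. System Model

### A. Network and Queues

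The interference model is that of [9]. Time is slotted, and each node attempts at most one transmission per slot. Each node $n$ has a set $\mathcal N_n$ of nodes, which contains $n$ and the receivers of its links. A transmission to node $r$ succeeds if and only if no other transmitting node $n$ has $r\in\mathcal N_n$. Interference is *symmetric* if the sets $\mathcal N_n$ are the closed neighborhoods of an undirected graph.

There are finitely many queues. Queue $e$ is located at node $t_e$ and sends to node $r_e$. A packet sent from $e$ joins a fixed queue $e^+$ at $r_e$, or leaves the network if $e$ has no successor. In the latter case we put $Q_{e^+}=0$.

The successor relation has no cycles, so it partitions the queues into *trees*. We write $s\le e$ if $s=e$ or $s$ is upstream of $e$. Each flow enters at a fixed queue, and each queue carries some flow.

With *per-flow queues*, as in [9], each tree is the route of one flow. With *per-destination queues*, a node has one queue and one next hop for each destination it serves.

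### B. Saturation Throughput Region

Suppose the nodes act independently, and queue $e$ is selected for transmission with probability $p_e$, where $P_n=\sum_{e:t_e=n}p_e\le1$. Its success probability is

$$\mu_e(\boldsymbol p)=p_e\prod_{n\ne t_e:\ r_e\in\mathcal N_n}(1-P_n).$$

The *saturation throughput region* consists of the nonnegative vectors dominated by some $\boldsymbol\mu(\boldsymbol p)$.

Let $\lambda_e$ be the exogenous arrival rate at $e$. The *load* of $e$ is $\rho_e=\sum_{s\le e}\lambda_s>0$.

*Definition 1:* The traffic has *margin* $K$ if $K\boldsymbol\rho\prec\boldsymbol\mu(\boldsymbol p)$ for some $\boldsymbol p$.

Margin 1 is the feasibility condition of [9]. The margin does not depend on how the flows on a link are grouped into queues, since the link's access probability can be split in any proportions.

### C. Queueing Dynamics

Except in Section VII, the flows have independent arrival processes. Each is i.i.d. over slots, with finite positive mean and positive probability of no arrival. A packet that joins a queue can be sent from the next slot on. The network is *stable* if, from every state, the expected time of the next visit of $\boldsymbol Q(t)$ to the empty state is finite.

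## IV. Back-Pressure Random Access with Shared Queues

Let $D_e=[Q_e-Q_{e^+}]^+$ and $\mathcal S_n=\{e:r_e\in\mathcal N_n\}$. QBRA uses the weights $w_e=D_e$ and the access probabilities

$$p_e=\frac{w_e}{\sum_{f\in\mathcal S_{t_e}}w_f},\tag{1}$$

with $p_e=0$ if $w_e=0$. In Section V we also allow $w_e=\gamma_eD_e$, with fixed *gains* $\gamma_e>0$. Elsewhere all gains are 1.

Write $v_e=\mu_e(\boldsymbol p)$ for the success probability in the current state. It is positive exactly when $w_e>0$. Every nonempty state has a positive weight, so the empty state can be reached from every state.

We use the optimality property of (1) from [7]: for all access probabilities $\boldsymbol p'$,

$$\sum_{e:w_e>0}w_e\log v_e\ \ge\sum_{e:w_e>0}w_e\log\mu_e(\boldsymbol p').\tag{2}$$

Indeed, the right side is the sum over nodes $n$ of

$$\sum_{e:t_e=n}w_e\log p'_e+\Big(\sum_{f\in\mathcal S_n:\,t_f\ne n}w_f\Big)\log(1-P'_n),$$

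and (1) maximizes each such term.

## V. Stochastic Stability under a Load Margin

*Theorem 1:* The network is stable under either of the following conditions.

(a) Within each tree, the numbers $\rho_e/\gamma_e$ differ by a factor of at most $\Gamma$, and the traffic has margin $S(\Gamma)$.

(b) All gains are 1, each queue carries at most $m$ flows, and the traffic has margin $m$.

With per-flow queues and unit gains, $\Gamma=1$, and we recover Theorem 3 of [9]. For equal-rate flows, at most $m$ per queue, unit gains allow $\Gamma=m$. For such flows, taking $\gamma_e$ to be the number of flows in $e$ gives $\Gamma=1$ again.

*Proof:* Let $K$ be the assumed margin. By (2), there is $\alpha>0$ such that in every state

$$\sum_{e:w_e>0}w_e\log\frac{v_e}{K\rho_e}\ge\alpha\sum_ew_e.\tag{3}$$

We will choose constants $a_e>0$ with $a_e\ge a_{e^+}$. Put $\langle\boldsymbol x,\boldsymbol y\rangle=\sum_e a_ex_ey_e$, with norm $\|\cdot\|$, and let $\boldsymbol\xi$ be the one-slot increment of $\boldsymbol Q$. Since $Q_s\le\sum_{e\ge s}D_e$, and $v_e=0$ when $D_e=0$,

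$$\begin{aligned}\langle\boldsymbol Q,\mathbb E\boldsymbol\xi\rangle&=\sum_sa_s\lambda_sQ_s-\sum_ev_e(a_eQ_e-a_{e^+}Q_{e^+})\\&\le\sum_{e:D_e>0}D_e\Big(\sum_{s\le e}a_s\lambda_s-a_ev_e\Big).\end{aligned}\tag{4}$$

We show that the term of $e$ in the last sum is at most $-w_e\log(v_e/(K\rho_e))$.

In case (a), put $z_0=\log\Gamma/(\Gamma-1)$, or $z_0=1$ if $\Gamma=1$. The convex function $z-1-\log z$ equals $\log S(\Gamma)$ at both $z_0$ and $\Gamma z_0$. Choose $a_e$ constant on each tree so that $z_e=a_e\rho_e/\gamma_e\in[z_0,\Gamma z_0]$. Since $x\ge1+\log x$, the term of $e$ is

$$w_e\Big(z_e-\frac{z_ev_e}{\rho_e}\Big)\le w_e\Big(z_e-1-\log z_e-\log\frac{v_e}{\rho_e}\Big)\le-w_e\log\frac{v_e}{K\rho_e}.$$

In case (b), take $a_e=1/(m\rho_e)$. The sum $\sum_{s\le e}a_s\lambda_s$ has at most $m$ nonzero terms, each at most $1/m$. The term of $e$ is therefore at most $w_e(1-v_e/(m\rho_e))\le-w_e\log(v_e/(m\rho_e))$.

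Now (3) and (4) give $\langle\boldsymbol Q,\mathbb E\boldsymbol\xi\rangle\le-\alpha\sum_ew_e\le-\alpha'\|\boldsymbol Q\|$ for some $\alpha'>0$. Moreover,

$$\|\boldsymbol Q+\boldsymbol\xi\|-\|\boldsymbol Q\|\le\frac{\langle\boldsymbol Q,\boldsymbol\xi\rangle}{\|\boldsymbol Q\|}+\min\Big\{2\|\boldsymbol\xi\|,\frac{\|\boldsymbol\xi\|^2}{2\|\boldsymbol Q\|}\Big\}.$$

The norm of $\boldsymbol\xi$ is at most a constant times one plus the number of arrivals. By dominated convergence, the mean of the last term tends to 0 as $\|\boldsymbol Q\|\to\infty$. Foster's criterion completes the proof. ■

## VI. Instability Deep Inside the Saturation Region

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For every sufficiently large $m$ there is a network with symmetric interference, at most $m$ flows per destination, and Bernoulli arrivals of a common rate $\lambda$, such that:

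(a) The traffic has margin $K\ge cm/\log m$.

(b) Under QBRA with per-destination queues, the total backlog tends to infinity almost surely from every initial state. With positive probability it grows linearly in time.

Let $K_*(m)$ be the infimum of the margins that guarantee stability of QBRA in all networks with per-destination queues and equal-rate flows, at most $m$ per queue. Theorems 1 and 2 give, for large $m$,

$$c\,\frac m{\log m}\le K_*(m)\le S(m)=(1+o(1))\frac m{e\log m}.$$

### A. The Network

Fix the absolute constants

$$c_0=10^{-7},\quad\theta=10^{-11},\quad\epsilon=\frac\theta{16},\quad\Lambda=\frac{1100}\epsilon,\quad\kappa=\frac{800\Lambda}{c_0\theta}.$$

We have not tried to optimize them. For a large integer $M$, put

$$L=\lceil120\log M\rceil,\quad N=M^{27},\quad b=\kappa M,\quad m=bL,\quad\lambda=\frac\Lambda{NbM}.$$

The ratio of consecutive values of $m$ tends to 1, so it suffices to treat these values.

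There are $M$ *clusters*, indexed modulo $M$. Each consists of $N$ disjoint copies of the following tree:

$$m\text{ sources}\ \to\ L\text{ hubs}\ \to\ x_1\to x_2\to\dots\to x_{2M}\to x_{2M+1}.$$

The hubs are numbered $1,\dots,L$, and each receives from its own $b$ sources. Every source originates one flow, whose destination is the node $x_{2M+1}$ of its tree. Each node other than a destination has one queue and one outgoing link.

We call $x_1,\dots,x_{2M}$ the *line*, and $x_k\to x_{k+1}$ *line link* $k$. The $Nb$ sources of a cluster that send to hubs numbered $g$ form its *team* $g$.

For $k=1,\dots,M-2$, line link $2M+1-k$ of every tree in cluster $j$ is called a *$(j+k)$-gate*. We will use three features of this arrangement:

- Cluster $j$ contains no $j$-gates and no $(j-1)$-gates.
- The last links of cluster $j$ are $(j+1)$-gates.
- On a line that contains both, the $(i+1)$-gate is immediately upstream of the $i$-gate.

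The undirected interference graph consists of the tree edges and the following edges. Every source of team $g$ in cluster $j$ is joined to all hubs numbered $g$ in cluster $j$, and to the receivers of all $j$-gates.

In particular, a team has at most one success per slot. The link dependence graph, in which a link points to the links in $\mathcal S_n$ for its transmitter $n$, is strongly connected, as [9] assumes. Indeed, every link points to the links that feed it, and a source link of cluster $j$ points to every last link of cluster $j-1$.

*Lemma 1:* For large $M$, the traffic has margin $K=M/(50\Lambda)$.

*Proof:* Let sources transmit with probability $1/(10Nb)$, hubs with probability $1/(2L)$, and line nodes with probability $1/2$. A team is silent with probability at least $0.9$. A source link requires silence from the rest of its team, from its hub and from $x_1$. Its throughput is thus at least $0.9/(40Nb)>1/(50Nb)=K\lambda$.

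Hub links have throughput at least $1/(16L)$, and line links at least $0.9^L/8$. Both exceed $M^{-13}$ for large $M$. Their loads, multiplied by $K$, are at most $Km\lambda=L/(50N)<M^{-13}$. ■

Since $m=\Theta(M\log M)$, this proves Theorem 2(a).

The idea behind part (b) is as follows. When the lines of a cluster have room, its many sources have large weights and jam all the gates of that cluster's index. When a line is full above a jammed gate, back-pressure keeps its sources nearly silent.

Suppose clusters $i$ and $i+1$ are transmitting. Cluster $i+1$ jams the exits of cluster $i$, whose lines fill until its sources fall silent. This releases cluster $i+2$, and the pattern advances. In the remaining clusters the jammed gate only moves upstream, so their sources gain no room. Each cluster therefore sends at a substantial rate for only a fraction $O(1/M)$ of the time.

### B. Service Rates in One Slot

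Let $Y$ be a scale parameter, and assume in this subsection that all queues are at most $Y$. A quantity *per tree* is a total over a cluster divided by $N$.

A *position* is a set of $N$ corresponding hub links, or $N$ corresponding line links, in the trees of one cluster. It is *heavy* if its mean weight exceeds $\delta Y$, where $\delta=M^{-4}$. Across a position that is not heavy, the mean queue length drops by at most $\delta Y$.

For a given cluster $j$, we use the following notation.

- $W_g$ is the total weight of the links of team $g$, and $\varphi_g$ is the sum of their success probabilities.
- $V$ is the total weight of all $j$-gates.
- $U_g$ is half the sum of the weights of the cluster's hub links numbered $g$ and its line links numbered 1.
- $J_j$ is the probability that all sources of the cluster are silent.

A source of team $g$ with weight $w>0$ transmits with probability $w/(W_g+V)$. The team's access probabilities sum to $G_g=W_g/(W_g+V)$, taken to be 0 if $W_g=0$.

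*Lemma 2:*

(a) A non-gate position of mean weight $\bar w$ has mean success probability at least $m^{-2}(\bar w/Y)^4$. For a position of $j$-gates, the mean success probability lies between $J_jm^{-2}(\bar w/Y)^4$ and $J_j$.

(b) We have $J_j\le\exp(-\sum_gG_g)$. If $V\ge2Y$, then $J_j\ge4^{-\sum_gG_g}$.

(c) If $W_g>0$ and $W_g+V\ge2Y$, then

$$\varphi_g\ge\frac{G_g}4\Big(\frac{W_g}{W_g+U_g}\Big)^2.$$

In particular, $W_g\ge\max\{U_g,V,2Y\}$ implies $G_g\ge1/2$ and $\varphi_g\ge1/32$.

*Proof:* (a) By (1), any node that interferes with a link of weight $w>0$ is silent with probability at least $w/(2Y)$.

A hub link of weight $w$ is attempted with probability at least $w/(mY)$. The denominator of every hub includes all hub links of its tree. By the union bound, the other hubs are all silent with probability at least $w/(LY)$. The remaining interferers are $x_1$ and $x_2$. The success probability is thus at least $(w/Y)^4/(4Lm)$.

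Line link $k$ is attempted with probability at least $w/(2mY)$. Apart from sources, its interferers are among $x_{k+1}$ and $x_{k+2}$. This gives the bound $(w/Y)^3/(8m)$, with an additional factor $J_j$ for a $j$-gate.

Both expressions are at least $m^{-2}(w/Y)^4$, and Jensen's inequality gives the bounds on the mean. The upper bound $J_j$ is immediate.

(b) Use $1-p\le e^{-p}$, and $1-p\ge4^{-p}$ for $0\le p\le1/2$.

(c) Each access probability in the team is at most $1/2$. So, for any source, the rest of its team is silent with probability at least $1/4$.

Consider a tree in which the team has total weight $Z>0$. Let $w'$ and $w''$ be the weights of its hub link $g$ and its line link 1, and put $u=(w'+w'')/2$. The hub and $x_1$ are both silent with probability at least

$$\frac Z{Z+w'}\cdot\frac Z{Z+w''}\ge(1+u/Z)^{-2}.$$

Average over these trees with weights $Z/W_g$, and apply Jensen's inequality to the decreasing convex function $(1+x)^{-2}$. ■

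### C. Typical Sample Paths

Put $T=NMY/L$. Each team has at most one success per slot, so

$$\text{the sources of a cluster send at most }L/N=MY/T\text{ packets per tree in a slot.}\tag{5}$$

Here and below, "send" refers to successful transmissions.

A sample path is *typical* on the window $I=[t_0,t_0+130T]$ if the following conditions hold there.

(P1) All queues are at most $Y$, and the mean source queue in each cluster is at least $(1-4\epsilon)Y$.

(P2) No source queue exceeds its length at $t_0$ by more than $A=\lceil131\lambda T\rceil$.

(P3) For every link $e$ and every subinterval, the number of successes differs from $\sum_tv_e(t)$ by at most $Y^{2/3}$.

We first take $M$ large, and then $Y\ge Y_0(M)$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in such $Y$. Note that $NY=o(T)$. For fixed $M$, the errors from (P3) and from rounding times are $O(Y^{2/3})$. We call them *negligible*, since the estimates below have slack proportional to $Y$.

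Lemmas 3–6 are deterministic statements about a path that is typical on $I$.

A team is *busy* in a slot if $\varphi_g\ge c_0$. A cluster is *loud* if more than $L/100$ of its teams are busy. A slot is *regular* if every position has mean success probability less than $M^{-23}$.

*Lemma 3:* The window contains $o(NY)$ slots that are not regular. In a regular slot, a position can be heavy only if it consists of $j$-gates for a loud cluster $j$.

*Proof:* The hubs and line initially hold at most $3MY$ packets per tree. By (5), each position carries at most $133MY$ packets per tree during $I$. There are at most $3M^2$ positions. By (P3), at most $402M^{26}Y=o(NY)$ slots are not regular.

Consider a regular slot. For large $M$ we have $m^2\le M^3$. By Lemma 2(a), a heavy non-gate position would have mean success probability at least $M^{-19}$. So there is none, and $U_g\le N\delta Y$ for every team.

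Suppose a position of $j$-gates is heavy. Then, for cluster $j$, we have $V>N\delta Y\ge\max\{U_g,2Y\}$. Lemma 2(c) gives $\varphi_g\ge G_g^3/4$, so a team that is not busy has $G_g\le1/100$.

If $j$ were not loud, we would have $\sum_gG_g\le L/50$, and hence $J_j\ge4^{-L/50}\ge M^{-4}$. The heavy position would then have mean success probability at least $M^{-23}$, a contradiction. ■

For cluster $j$, let $h_jY$ be the mean queue length over the nodes $x_1,\dots,x_M$ of its trees. Let $u_{j,g}Y$ be the mean queue length of its hubs numbered $g$. The *height* of the cluster is

$$H_j=\max\{h_j,u_{j,1},\dots,u_{j,L}\}.$$

The cluster is *active* if $H_j\le1-\theta$.

*Lemma 4:*

(a) If $j$ is active, then $\sum_g\varphi_g\ge L/64$. During a subinterval of $I$ throughout which $j$ is active, each position of $j$-gates carries at most $Y/M^2$ packets per tree.

(b) For $t\le t'$ in $I$, we have $H_j(t')\le H_j(t)+(t'-t)/T+o(1)$.

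(c) If no position in cluster $j$ is heavy, then $H_j=o(1)$.

*Proof:* (a) Recall that $4\epsilon=\theta/4$. By (P1) and Markov's inequality, at least half the teams have mean source queue at least $(1-\theta/2)Y$. For these teams,

$$W_g\ge Nb\theta Y/2\ge NMY\ge\max\{U_g,V,2Y\}.$$

Lemma 2 gives $\sum_g\varphi_g\ge L/64$ and $J_j\le e^{-L/4}\le M^{-30}$. The second claim follows from (P3), since $130TM^{-30}=130Y/(LM^2)$.

(b) The hubs hold at most $LY$ packets per tree at time $t$. By (5),

$$h_j(t')\le h_j(t)+L/M+(t'-t)/T.$$

There are no gates between the hubs and $x_M$. Hence $u_{j,g}\le h_j+M\delta$ in every regular slot. Also, $u_{j,g}$ increases by at most $1/(NY)$ per slot.

Go back from $t'$ to the last regular slot in $[t,t']$, or to $t$ if there is none. By Lemma 3 this takes $o(NY)$ slots, during which $u_{j,g}$ increases by $o(1)$. The claim follows.

(c) Summing mean weights along the route gives $H_j\le(2M+1)\delta$. ■

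### D. One Stage of the Oscillation

Fix $i$. For $j\notin\{i,i+1\}$, the *barrier* of a tree in cluster $j$ is the first link on its line that is an $i$-gate or an $(i+1)$-gate. It is an $i$-gate if $j=i+2$, and an $(i+1)$-gate otherwise.

*Definition 2:* A state has *type $i$* at scale $Y$ if both of the following conditions hold.

1. $H_i\le1/4$ and $H_{i+1}\le1/4$.
2. Each cluster $j\notin\{i,i+1\}$ has a set of at least $0.99L$ teams, called *settled*, for which the following links of the cluster have total weight at most $NY/M^2$: the links of the settled teams, all hub links, and the line links upstream of the barriers.

The next lemma says that a cluster held behind its barriers is rarely loud.

*Lemma 5:* Suppose the state at $t_0$ has type $i$, and let $j\notin\{i,i+1\}$. Suppose the barriers of $j$ are $i'$-gates, and cluster $i'$ is active throughout $[t_0,t')\subset I$. Then $j$ is loud in at most $\theta T/(2M)$ slots of $[t_0,t')$.

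*Proof:* Fix a tree of cluster $j$, and let line link $k$ be its barrier. Let $\Omega$ be the tree's share, at time $t_0$, of the total weight in Definition 2. Let $F$ be the number of packets that cross its barrier in $[t_0,t')$. Call a source or hub settled if its team is settled.

Let $B$ be $A$ plus the largest queue at time $t_0$ among the settled sources and hubs of this tree. A hub receives only from a longer queue. By (P2), all these queues therefore remain at most $B$. Consider

$$\Phi=\sum_{r=1}^k[B-Q_{x_r}]^+.$$

Summing differentials along the route from the queue that attains the maximum gives $\Phi(t_0)\le2M(A+\Omega)$.

Successful transmissions in one slot have disjoint endpoints, so we can examine them separately.

- A packet from a settled hub lowers $\Phi$ by 1, because $Q_{x_1}<B$ when it is sent.
- A packet from another hub does not raise $\Phi$.
- A move among $x_1,\dots,x_k$ goes from a longer queue to a shorter one. By convexity, it does not raise $\Phi$.
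- A barrier crossing raises $\Phi$ by at most 1.

Thus the settled hubs send at most $2M(A+\Omega)+F$ packets. By (P2), each settled hub ends at most $A+\Omega$ above its initial length. As $L\le M$, the settled sources send at most $3M(A+\Omega)+F$ packets.

Sum over the trees, and bound the barrier crossings by Lemma 4(a). The settled teams of cluster $j$ send at most

$$3MNA+\frac{3NY}M+\frac{NY}{M^2}=\Big(\frac{393\Lambda}\kappa+o(1)\Big)\frac TM$$

packets. Whenever $j$ is loud, at least one settled team is busy. By (P3), the number of such slots is at most the displayed quantity divided by $c_0$, up to a negligible error. Finally, $393\Lambda/(\kappa c_0)<\theta/2$. ■

We can now prove the key lemma.

*Lemma 6:* If the state at $t_0$ has type $i$, then the state has type $i+1$ at some time $t_2\in[t_0+T/2,\,t_0+130T]$. Moreover, cluster $i+1$ is active throughout $[t_0,t_2]$.

*Proof:* Let $t_1$ be the first time after $t_0$ at which cluster $i$ or $i+1$ is not active, or $t_0+129T$ if that is earlier. By Lemma 4(b), $t_1\ge t_0+T/2$.

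*Step 1: cluster $i+1$ stays active.* Lemma 5 applies on $[t_0,t_1)$ to every $j\notin\{i,i+1\}$. Together with Lemma 3, it gives a regular slot $t_*\in[t_1-\theta T,t_1)$ in which none of these clusters is loud. At $t_*$, only positions of $i$-gates or $(i+1)$-gates can be heavy.

Cluster $i+1$ contains neither kind. By Lemma 4(b) and (c),

$$H_{i+1}\le\theta+1/8+o(1)\le1/4\quad\text{on }[t_*,t_1+T/8].\tag{6}$$

So cluster $i+1$ is active throughout $[t_0,t_1+T/8]$. The last links of cluster $i$ are $(i+1)$-gates. Hence at most $Y/M^2$ packets per tree leave cluster $i$ in this interval.

*Step 2: cluster $i$ fills.* By Lemma 4(a), the sources of cluster $i$ send at least $MY(t_1-t_0)/(64T)$ packets per tree in $[t_0,t_1)$, up to a negligible error. Its hubs and line hold at most $(2M+L)Y$ packets per tree. Thus $t_1-t_0\le(128+o(1))T<129T$.

It follows that cluster $i$ is not active at $t_1$. By Lemma 4(b), $H_i(t_*)\ge1-2\theta-o(1)$.

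At $t_*$, only the last position of cluster $i$ can be heavy. If the height is attained by some $u_{i,g}$, every line node therefore has mean queue at least $(H_i-2M\delta)Y$. If it is attained by $h_i$, the first half of the line holds $MH_iY$ packets per tree, and every later line node has mean queue at least $(H_i-2M\delta)Y$. In both cases, the line holds at least $2M(1-2\theta-o(1))Y$ packets per tree.

*Step 3: cluster $i$ stops being loud.* By Steps 1 and 2, during $[t_*,t_1+T/8)$ the sources of cluster $i$ send at most

$$LY+2M(2\theta+o(1))Y+Y/M^2\le5\theta MY$$

packets per tree. A loud cluster has $\sum_g\varphi_g\ge c_0L/100$. By (P3), cluster $i$ is loud in at most $500\theta T/c_0=T/20$ slots of this interval, up to a negligible error.

For $j\notin\{i,i+1,i+2\}$ the barriers are $(i+1)$-gates, so Lemma 5 applies up to time $t_1+T/8$. Since $1/20+\theta/2+o(1)<1/8$, there is a regular slot $t_2\in[t_1,t_1+T/8)$ in which no cluster outside $\{i+1,i+2\}$ is loud.

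*Step 4: the state at $t_2$ has type $i+1$.* Only positions of $(i+1)$-gates or $(i+2)$-gates can be heavy at $t_2$. Cluster $i+2$ contains neither kind, so $H_{i+2}=o(1)$. By (6), $H_{i+1}\le1/4$.

Let $j\notin\{i+1,i+2\}$. For this cluster, $V\le MN\delta Y$ and $U_g\le N\delta Y$. By Lemma 2(c), a team that is not busy has $W_g<MN\delta Y$. There are at least $0.99L$ such teams, and we declare them settled.

No position upstream of the new barriers is heavy. The total weight in Definition 2 is therefore at most $(LM+3M)N\delta Y\le NY/M^2$. ■

### E. A Full Cycle

A state is *$Y$-ready* if it has type 0 at scale $Y$, all queues are at most $(1-\epsilon)Y$, and the mean source queue in every cluster is at least $(1-2\epsilon)Y$.

*Lemma 7:* Start at time 0 in a $Y$-ready state. There is $c_1=c_1(M)>0$ such that the following holds with probability at least $1-\exp(-c_1Y^{1/3})$. There is a time $\tau\in[MT/2,130MT]$ such that:

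- the state at $\tau$ has type 0 at scale $Y$;
- in each cluster, the mean number of packets sent per source before $\tau$ is at most $\epsilon\lambda\tau/2$;
- the number of arrivals at each source before $\tau$ is within $Y^{2/3}$ of $\lambda\tau$.

*Proof:* Consider the event that, on every subinterval of $[0,130MT]$, condition (P3) holds and every arrival count is within $Y^{2/3}$ of its mean. For fixed $M$, there are $O(Y^2)$ subintervals, each of length $O(Y)$. The Azuma–Hoeffding inequality and a union bound show that this event has the stated probability. We work on it from now on.

Condition (P2) holds in every window contained in $[0,130MT]$. We have

$$\lambda MT=\Lambda MY/m=o(Y),\tag{7}$$

so the source queues stay below $Y$. Every other queue receives at most one packet per slot, and only from a longer queue. Hence all queues stay below $Y$.

We apply Lemma 6 successively for $i=0,\dots,M-1$, and call the resulting intervals *stages*. To justify this, we show that over the stages completed so far, the sources of any cluster $j$ send at most

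$$267MY\quad\text{packets per tree.}\tag{8}$$

By (5), the next window adds at most $130MY$. The mean source queue thus falls by at most $397MY/m=o(Y)$ from its initial value. So (P1) holds in that window, and the induction continues.

To prove (8), note first that stages $j-2$ and $j-1$ each contribute at most $130MY$. In any other stage $i$, cluster $j$ contains $(i+1)$-gates. By Lemmas 6 and 4(a), they carry at most $Y/M^2$ packets per tree during that stage.

Define the *room* of a tree as the sum of $Y-Q$ over its hubs and its line nodes upstream of the current $(i+1)$-gate. The room lies in $[0,3MY]$. It falls by 1 when a source sends a packet, and rises by 1 when a packet crosses the gate. From one such stage to the next, the gate moves upstream, which cannot increase the room.

These stages form at most two consecutive runs within $0,\dots,M-1$. Together they therefore contribute at most $6MY+Y/M$. This proves (8).

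After $M$ stages the state has type 0, and the elapsed time $\tau$ lies in the stated range. By (7) and (8), the mean number sent per source is at most

$$267MY/m\le\epsilon\Lambda MY/(4m)\le\epsilon\lambda\tau/2.\qquad■$$

Below, $\tau$ denotes the first time with the properties in Lemma 7. It is a stopping time.

*Lemma 8:* Let $y$ be a sufficiently large integer, and put $Y=y/(1-\epsilon)$. From the empty state, the chain can reach a $Y$-ready state in which every source holds $y$ packets.

*Proof:* For $y$ slots, let every source receive a packet, and let every nonempty source transmit. All transmissions collide. Each source then holds $y$ packets, and all other queues are empty. From now on, let arrivals occur only to replace a packet sent by a source in the same slot.

Call a link *eligible* if it is outside clusters 0 and 1, is not a 0-gate or 1-gate, and has weight at least 2. While an eligible link exists, choose one and prescribe the following slot. All sources of clusters 0 and 1 transmit. The chosen link is attempted, its interferers are silent, and all remaining sources are silent. Other nodes are unconstrained.

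A hub receives only over a chosen link, so all non-source queues remain at most $y-1$. Every source therefore has access probability strictly between 0 and 1. By (1), every interferer of the chosen link is silent with positive probability, and none is a source of cluster 0 or 1. So the prescribed slot has positive probability, and the chosen link succeeds.

No packet enters a hub of cluster 0 or 1, and none crosses a 0-gate or 1-gate. In particular, no packet leaves the network. Each step advances a packet, and all queues are bounded, so the procedure ends.

At that point $H_0=H_1=0$. In the other clusters, every link upstream of a barrier has weight at most 1. For large $Y$, this state is $Y$-ready with all teams settled. ■

*Proof of Theorem 2.* Part (a) is Lemma 1. For (b), start in a $Y$-ready state, and suppose the conclusion of Lemma 7 holds. Put

$$Y'=Y+\frac{\lambda\tau+Y^{2/3}}{1-\epsilon}.$$

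At time $\tau$, all queues are at most $(1-\epsilon)Y+\lambda\tau+Y^{2/3}=(1-\epsilon)Y'$. The mean source queue in each cluster is at least

$$(1-2\epsilon)Y+(1-\epsilon/2)\lambda\tau-Y^{2/3}\ge(1-2\epsilon)Y'.$$

The last inequality holds for large $Y$, because $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. Type 0 at scale $Y$ implies type 0 at any larger scale. So the state at $\tau$ is $Y'$-ready.

By (7), $Y'\ge(1+\Lambda M/(2m))Y$. The scales of successive cycles thus grow geometrically, and their failure probabilities sum to less than $1/2$ if the first scale is large. By the strong Markov property, all cycles succeed with probability at least $1/2$.

On that event, each cycle increases the scale by at least $\lambda$ times its duration. A cycle at scale $Y$ lasts $O(Y)$ slots, and the mean source queue exceeds $Y/2$ throughout it. Hence the backlog grows linearly.

By Lemma 8, linear growth has positive probability from the empty state, so that state is transient. The empty state is reachable from every state. Therefore linear growth has positive probability from every state, and every state is transient. Each finite set of states is then visited finitely often, so the backlog tends to infinity almost surely. ■

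## VII. Utility Based Allocation with Shared Queues

Now let the sources be infinitely backlogged. With equal utility weights, the congestion controller of [9] holds every source queue at the same large value $y$, replacing each packet that is sent. For per-flow queues, Theorem 1 of [9] shows that every fluid limit, as $y\to\infty$, converges to the allocation that maximizes the sum of log-throughputs over the saturation region. This fails with shared queues.

*Theorem 3:* Take a network of Section VI, with $K$ and $\lambda$ as defined there. Use per-destination queues, and hold every source queue at $y$. There are a constant $C$ and, for each large $y$, an initial state such that the following holds with probability tending to 1 as $y\to\infty$.

For every $t\in[Cy,\exp(y^{1/4})]$, the arithmetic mean of the flows' end-to-end throughputs over $[0,t)$ is at most $1/K$ times the geometric mean of the proportionally fair throughputs. In particular, the utility per flow is at least $\log K$ below the optimum.

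*Proof:* Start in the state given by Lemma 8, with $Y=y/(1-\epsilon)$. All queues remain at most $y$, and (P1) and (P2) hold automatically. The proof of Lemma 7 therefore gives its first two conclusions. Each successful cycle ends in a $Y$-ready state with the same $Y$.

The probability that some cycle starting by time $\exp(y^{1/4})$ fails is at most $(1+\exp(y^{1/4}))\exp(-c_1Y^{1/3})$. This tends to 0.

Suppose none fails, and define $C$ by $Cy=130MT$. For $t$ in the stated range, the mean number of packets sent per source is at most $\epsilon\lambda(t+130MT)/2\le\epsilon\lambda t$. The packets initially in hubs and lines add at most $3MY/m$ deliveries per flow on average. By (7), the mean end-to-end throughput is at most $\lambda$.

By Lemma 1, the allocation that gives $K\lambda$ to every flow is feasible. So the optimal geometric mean is at least $K\lambda$. The statement about utility follows from concavity of the logarithm. ■

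Two questions remain open. Our networks have size polynomial in $m$, routes of length $\Theta(m/\log m)$ and large degrees, and we do not know the worst-case loss for short routes or geometric interference. Also, for unequal rates the required margin has order $\Gamma/\log\Gamma$ in terms of the load ratio, but in terms of $m$ alone our bounds leave it between $cm/\log m$ and $m$.
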